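\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\cond}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\conp}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
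\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Central limit theorems for high-dimensional ridge regression under
informative subsampling and general designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove a central limit theorem for every linear contrast of a
subsampled ridge estimator when the selection of an observation may depend on
its predictors and its response. The data are subject only to fourth-moment
conditions on the response and on one-dimensional projections of the
predictors. The dimension and the dependence between coordinates are otherwise
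arbitrary, the signal need not vanish, and no linear model is assumed.
Centering and variance are deterministic and explicit. The limit has a mean,
given by a cubic kernel, which vanishes for independent coordinates but not in
general. We estimate this mean and the variance consistently from a single fit.
For isotropic predictors this gives asymptotically exact tests, provided that
leverage-corrected weights replace inverse probability weights.
\end{abstract}

MSC2020 subject classifications: Primary 62J07, 62F12; secondary 60B20, 60F05.

\section{Introduction}

Much of the appeal of subsampling is that the retained observations can be
chosen, for instance by their leverage or their residuals \cite{MMY,WZM}. When
the number of predictors is comparable to the subsample size, the classical
distribution theory for such schemes no longer applies. Lam, D\"ornemann and
Dette \cite{LDD} recently obtained a central limit theorem for contrasts of the
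ridge estimator in this regime. Their main result, Theorem~2.1 of \cite{LDD},
assumes uniform subsampling, a linear model with errors independent of the
predictors, independent standardized coordinates with bounded eighth moments,
and a signal that tends to zero.

We remove the structural assumptions and lower the moment order from eight to
four. The contributions are the following.
\begin{itemize}
\item Every contrast is asymptotically normal under arbitrary bounded weights,
which may depend on predictors and response (Theorem~\ref{thm:general}, the
main result). Quadratic forms of the predictors need not concentrate. In this
generality a bias of the same order as the standard deviation appears. We
compute it and give a sufficient condition, of optimal order, for it to vanish
(Proposition~\ref{prop:weak} and Remark~\ref{rem:interaction}).
\item Bias and variance have consistent closed-form estimators under the same
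assumptions. They use only the subsample and no knowledge of the population
covariance (Theorem~\ref{thm:est}).
\item For isotropic predictors we obtain tests with asymptotically exact level
and known power under response-dependent subsampling (Theorem~\ref{thm:iso} and
Corollary~\ref{cor:test}). Theorem~2.1 of \cite{LDD} is recovered as a special
case of the main result (Corollary~\ref{cor:unif}).
\end{itemize}

\subsection{Overview of the main results}

Let $\xi_i=(X_i,Y_i,w_i)$ be independent copies of
$\xi=(X,Y,w)\in\mathbb{R}^p\times\mathbb{R}\times[0,\infty)$. The weight $w_i$
is zero if observation $i$ is not selected. We study
\begin{equation}\label{eq:ridge}
\hat\beta=\operatorname*{arg\,min}_{b\in\mathbb{R}^p}
\Big\{\frac1n\sum_{i=1}^n w_i(Y_i-X_i^\top b)^2+\tau\|b\|^2\Big\}.
\end{equation}
The center of its distribution is a population ridge coefficient $\beta_\star$
in which $w$ is replaced by an effective weight $\omega$:
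\begin{equation}\label{eq:fixed}
\omega=\frac{w}{1+wX^\top\bQ X/n},\qquad
\bQ=\big(\E[\omega XX^\top]+\tau\bI_p\big)^{-1},\qquad
\beta_\star=\bQ\,\E[\omega XY].
\end{equation}
For any deterministic unit vectors $c=c_n$ we find explicit $\mu_n$ and $s_n$
such that
\begin{equation}\label{eq:overview}
\frac{\sqrt n\,c^\top(\hat\beta-\beta_\star)-\mu_n}{s_n}\cond\cN(0,1)
\end{equation}
whenever $s_n$ stays away from zero. Since $\omega$ is not linear in $w$,
inverse probability weights do not undo the selection. Weights for which
$\omega$ has conditional mean one do undo it, and they turn \eqref{eq:overview}
into a test for contrasts of the regression parameter.

\subsection{Related work}

Distributional results for regularized estimators in the proportional regime
include \cite{ElK}, \cite{BZ} for Gaussian designs, and \cite{HX} for
sub-Gaussian ones. For $X=\bSig^{1/2}Z$ with independent coordinates of $Z$,
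central limit theorems for bilinear forms of the resolvent were proved in
\cite{BMP} and, for general $\bSig$ and $8+\epsilon$ moments, in \cite{Yang}.
Quantitative deterministic equivalents are given in \cite{SD} and, for
dependent coordinates with concentrated quadratic forms, in
\cite{Louart,FMPW,MM}. Inference for least squares without a linear model is
developed in \cite{CKR} for $p=o(n^{2/3})$. The effect of data selection on the
prediction risk is studied in \cite{KMT}.

Three works are closest to ours. Besides the result described above, \cite{LDD}
contains a theorem for general covariance matrices. It allows any signal, but
its centering is the conditional mean given the design and the selection, so it
describes only the contribution of the errors. Lu \cite{Lu} proves asymptotic
normality, with a variance estimator, for an aggregate of ridge estimators under
a non-vanishing signal. There the model is linear, $Z$ has independent
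coordinates with all moments, and there is no selection. Niu, Liao, Ling and
Mahoney \cite{NLLM} study the bias of inverses of randomly row-sampled matrices;
see also \cite{NGDL}. The analogue of the equation for $\bQ$ for a fixed data
matrix, and the idea of subtracting the leverage from the sampling probability
as in \eqref{eq:weights} below, are theirs. They bound the bias for subsample
sizes exceeding the effective dimension by a logarithmic factor. We obtain the
limit law, and the two may be proportional. To our knowledge,
\eqref{eq:overview} is new at this level of generality even for $w\equiv1$.

Several tools are borrowed. We use the martingale decomposition of resolvents as
in \cite{BMP}, leave-one-out and Efron--Stein arguments as in \cite{ElK},
partially resampled data sets in the spirit of \cite{Chatterjee}, and the
four-cycle criterion for quasi-randomness \cite{CGW}. Inverting the entrywise
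square of a residual matrix to estimate a variance goes back to \cite{HRK}; see
\cite{CJN} for least squares with many covariates.

\section{Theoretical Results}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm. For functions of $\xi$ we
put $\langle h,\tilde h\rangle=\E[h(\xi)\tilde h(\xi)]$. Further,
$\xi'=(X',Y',w')$ is an independent copy of $\xi$, and $\bSig_n=\E[XX^\top]$.
The dimension $p$ and the law of $\xi$ may depend on $n$.

\medskip
\textbf{Assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} For each $n$, the $\xi_i$ are independent copies of $\xi$, and
$c$ is a deterministic unit vector. The weight $w$ is bounded uniformly in $n$,
and $\tau=\tau_n$ lies in a fixed compact subset of $(0,\infty)$.
\item\label{A2} The family $\{(u^\top X)^4:\|u\|\le1,\ n\in\mathbb{N}\}$ is
uniformly integrable.
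\item\label{A3} $\sup_n\E[Y^4]<\infty$.
\end{enumerate}
A uniform bound on $\E|u^\top X|^{4+\epsilon}$ implies \ref{A2}. Unbounded
weights are covered whenever $(\sqrt wX,\sqrt wY,1)$ satisfies the assumptions.
The order four in \ref{A2} cannot be lowered: for $p=w=1$ and $Y=X$, the
estimator is a smooth increasing function of $n^{-1}\sum_iX_i^2$.

By Lemma~\ref{lem:det}, \eqref{eq:fixed} has exactly one positive definite
solution $\bQ$. Define
\[
a(\xi)=\sqrt\omega\,X^\top\bQ c,\qquad
e(\xi)=\sqrt\omega\,(Y-X^\top\beta_\star),\qquad
\rho(\xi,\xi')=\sqrt{\omega\omega'/n}\;X^\top\bQ X',
\]
where $\omega'=\omega(\xi')$. Let $\cK$ be the integral operator
$(\cK h)(\xi)=\E[\rho(\xi,\xi')^2h(\xi')\mid\xi]$ on $L^2$. By the same lemma
$\sup_n\|\cK\|<1$. With $\cU=(\id-\cK)^{-1}$ and $\cG=\cU-\id$, set
\begin{align}
\mu_n&=-\E\big[a(\xi)\,\rho(\xi,\xi')^3\,e(\xi')\big],\label{eq:mu}\\
s_n^2&=\Var\big(\cU(ae)\big)+\langle a^2,\cG(e^2)\rangle
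+\langle ae,\cG(ae)\rangle.\label{eq:s}
\end{align}
Lemma~\ref{lem:det} also shows that these sequences are bounded and that the
three terms in \eqref{eq:s} are nonnegative.

\subsection{The isotropic case: $\bSig_n=\bI_p$}

Let $\bSig_n=\bI_p$ and $\beta_0=\E[XY]$. This is the coefficient of the best
linear predictor of $Y$, and hence the regression parameter if a linear model
holds. Given $(X,Y)$, let the selection indicator $\delta$ be Bernoulli with a
known success probability $\pi=\pi_n(X,Y)$. For a fixed $\eta>0$ we use
\begin{equation}\label{eq:weights}
w=\frac{\delta}{\max\{\pi-\ell,\eta\}},\qquad
\ell=\frac1nX^\top(\bSig_n+\tau\bI_p)^{-1}X,
\end{equation}
and we require
\begin{equation}\label{eq:overlap}
\PP(\pi<\ell+\eta)=O(1/n).
\end{equation}
By Chebyshev's inequality, \eqref{eq:overlap} holds for example if
$\Var(\|X\|^2)=O(n)$ and $\pi\ge p/\{n(1+\tau)\}+2\eta$. The function $\pi$ is
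otherwise arbitrary.

\begin{theorem}\label{thm:iso}
Let \ref{A1}--\ref{A3}, \eqref{eq:weights} and \eqref{eq:overlap} hold with
$\bSig_n=\bI_p$. If $\liminf s_n>0$, then
\[
\frac1{s_n}\Big\{\sqrt n\,c^\top\Big(\hat\beta-\frac{\beta_0}{1+\tau}\Big)
-\mu_n\Big\}\cond\cN(0,1).
\]
The condition on $s_n$ holds if $\Var(Y\mid X)\ge\sigma_0^2$ for a constant
$\sigma_0>0$.
\end{theorem}

To estimate $\mu_n$ and $s_n^2$, let
$\bR=(n^{-1}\sum_iw_iX_iX_i^\top+\tau\bI_p)^{-1}$, and let $\bH$ be the hat
matrix with entries $H_{ij}=\sqrt{w_iw_j}X_i^\top\bR X_j/n$. For $i\ne j$ put
\[
\hat a_i=\frac{\sqrt{w_i}\,X_i^\top\bR c}{\sqrt{1-H_{ii}}},\qquad
\hat e_i=\frac{\sqrt{w_i}\,(Y_i-X_i^\top\hat\beta)}{\sqrt{1-H_{ii}}},\qquad
\hat\rho_{ij}=\frac{\sqrt n\,H_{ij}}{\sqrt{(1-H_{ii})(1-H_{jj})}}.
\]
Let $\hat\bG$ have off-diagonal entries $\hat\rho_{ij}^2/n$ and zero diagonal.
Then $\bI_n+\hat\bG$ is the entrywise square of the correlation matrix of
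$\bI_n-\bH\succ0$, so it is invertible by Schur's product theorem. With
$\hat\bK=\bI_n-(\bI_n+\hat\bG)^{-1}$ define
\begin{align*}
\hat\mu_n&=-\frac1{n^2}\sum_{i\ne j}\hat a_i\hat\rho_{ij}^3\hat e_j,\\
\hat s_n^2&=\frac1n\sum_i\hat a_i^2\hat e_i^2
-\Big(\frac1n\sum_i\hat a_i\hat e_i\Big)^2
-\frac1n\sum_{i,j}\hat K_{ij}
\big(\hat a_i^2\hat e_j^2+\hat a_i\hat e_i\hat a_j\hat e_j\big).
\end{align*}
Only selected observations contribute to these sums. The next result needs
neither isotropy nor a particular form of the weights.

\begin{theorem}\label{thm:est}
Under \ref{A1}--\ref{A3}, $\hat\mu_n-\mu_n\conp0$ and
$\hat s_n^2-s_n^2\conp0$.
\end{theorem}

For the hypothesis $\mathsf H_{0,n}:c^\top\beta_0=\theta_n$ we use
\[
T_n=\frac1{\hat s_n}\Big\{\sqrt n\Big(c^\top\hat\beta
-\frac{\theta_n}{1+\tau}\Big)-\hat\mu_n\Big\}.
\]
Here and below, a ratio with denominator $\hat s_n$ is zero if
$\hat s_n^2\le0$. Let $q_{1-\alpha/2}$ be the standard normal quantile.

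\begin{corollary}\label{cor:test}
Let the assumptions of Theorem~\ref{thm:iso} hold, including $\liminf s_n>0$,
and put $d_n=\sqrt n(c^\top\beta_0-\theta_n)/\{(1+\tau)s_n\}$.
\begin{enumerate}[label=(\alph*)]
\item Under $\mathsf H_{0,n}$, $\PP(|T_n|>q_{1-\alpha/2})\to\alpha$.
\item If $|d_n|\to\infty$, then $\PP(|T_n|>q_{1-\alpha/2})\to1$.
\item If $d_n\to d\in\mathbb{R}$, then $T_n\cond\cN(d,1)$.
\end{enumerate}
\end{corollary}

In the model of \cite{LDD} the general formulas become scalar.

\begin{corollary}\label{cor:unif}
Let $p/n\to\kappa\in(0,\infty)$, $\|c\|=1$, and let $\tau>0$ be fixed. Let $X$
have independent standardized coordinates with uniformly integrable fourth
powers. Let $Y=X^\top\beta_0+\varepsilon$, where $\|\beta_0\|=O(1)$ and
$\varepsilon$ has mean zero, fixed variance $\sigma_\varepsilon^2>0$ and bounded
fourth moment. Let $w$ be Bernoulli with mean $r_n\to r\in(0,1]$, and let
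$X,\varepsilon,w$ be independent. Put $N=\sum_iw_i$, and let $\gamma\in(0,1]$
solve $(1-\gamma)(n\tau+p\gamma)=N\gamma$. Then
$\sqrt N\,c^\top(\hat\beta-(1-\gamma)\beta_0)/\varsigma_n\cond\cN(0,1)$, where,
on $\{N>0\}$,
\[
\frac{\varsigma_n^2}{(1-\gamma)^2}
=\frac{\sigma_\varepsilon^2+\gamma^2\{\|\beta_0\|^2+(c^\top\beta_0)^2\}}
{1-(1-\gamma)^2p/N}
+\gamma^2\sum_{j=1}^p\big(\E[X(j)^4]-3\big)c(j)^2\beta_0(j)^2 .
\]
\end{corollary}

The equation for $\gamma$ is the Marchenko--Pastur equation for the companion
Stieltjes transform $(1-\gamma)/\gamma$ at $-n\tau/N$. Thus $\gamma$ is the
factor $a_n(N_n)$ of \cite{LDD}. Differentiating the equation shows that, for
$\|\beta_0\|\to0$, the limit of $\varsigma_n^2$ is their $\sigma^2$, which
gives their Theorem~2.1. The fourth-cumulant term is of the kind known from
\cite{Yang}.

\subsection{Arbitrary $\bSig_n$ and arbitrary weights}

The limit theorems above are consequences of our main result.

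\begin{theorem}\label{thm:general}
Let \ref{A1}--\ref{A3} hold and put
$W_n=\sqrt n\,c^\top(\hat\beta-\beta_\star)$. Then
\[
\E W_n=\mu_n+o(1),\qquad \Var W_n=s_n^2+o(1),
\]
and the bounded Lipschitz distance between the law of $W_n$ and
$\cN(\mu_n,s_n^2)$ tends to zero. If $\liminf s_n>0$, then
\[
\frac{W_n-\mu_n}{s_n}\cond\cN(0,1)\qquad\text{and}\qquad
\frac{W_n-\hat\mu_n}{\hat s_n}\cond\cN(0,1).
\]
\end{theorem}

If $Y=X^\top\beta_0+\varepsilon$ with $\E[\varepsilon\mid X,w]=0$, then
$\beta_\star=(\bI_p-\tau\bQ)\beta_0$. Under \eqref{eq:weights} and
\eqref{eq:overlap}, $\beta_\star$ may be replaced by
$(\bSig_n+\tau\bI_p)^{-1}\E[XY]$ for any $\bSig_n$; see \eqref{eq:center}. For
unknown $\bSig_n$ the theorem gives confidence intervals for
$c^\top\beta_\star$ and not for $c^\top\beta_0$. Some such restriction is
unavoidable, because $c^\top\beta_0$ cannot then be estimated uniformly at rate
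$n^{-1/2}$ when $\liminf p/n>1$ \cite{Lu}.

The bias $\mu_n$ disappears when the coordinates are weakly dependent.

\begin{proposition}\label{prop:weak}
Let \ref{A1}--\ref{A3} hold with $p=O(n)$. Suppose that
$\Var(X^\top\bA X)\le k_n\|\bA\|_F^2$ for all symmetric $\bA$, where
$1\le k_n\le n$. Then, with $\nu=\tr(\bSig_n\bQ\bSig_n\bQ)/n$,
\[
\mu_n=O(k_n/\sqrt n),\qquad
\big\|\cK-\nu\langle\omega,\cdot\rangle\,\omega\big\|=O\big(\sqrt{k_n/n}\big).
\]
\end{proposition}

\begin{remark}[The bias need not vanish]\label{rem:interaction}
Let $\sigma\in\{-1,1\}^d$ be uniform, and let $X$ consist of an intercept and
all interactions $\sigma_j\sigma_k$, $j<k$. Let $p/n\to\kappa\in(0,\infty)$,
$w=1$, and $Y=1+\varepsilon$ with independent standard normal $\varepsilon$. Let
$c$ select the intercept. Since $\bSig_n=\bI_p$ and $\|X\|^2=p$, we have
$\bQ=q\bI_p$ and $\omega$ is constant; both $q$ and $\omega$ stay away from
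zero. Also $a=\sqrt\omega\,q$ and $e=\sqrt\omega(\tau q+\varepsilon)$. From
$X^\top X'=1+\{(\sigma^\top\sigma')^2-d\}/2$ we get
$\E(X^\top X')^3\sim d^3\sim(2p)^{3/2}$, so
\[
\mu_n=-\tau\omega^4q^5(2\kappa)^{3/2}+o(1)\not\to0 .
\]
For $d\ge3$, each nonconstant multilinear monomial in $\sigma$ is the product of
at most $2d$ ordered pairs of coordinates of $X$. By orthogonality and the
Cauchy--Schwarz inequality one may take $k_n=2d=O(\sqrt n)$. Hence the
sufficient condition $k_n=o(\sqrt n)$ for $\mu_n\to0$ cannot be relaxed to
$k_n=O(\sqrt n)$.
\end{remark}

\begin{remark}[Inverse probability weights fail]
Let $Y$ and the coordinates of $X$ be independent random signs, so that
$\beta_0=0$, and let $p/n\to\kappa\in(0,\infty)$. Select an observation with
probability $\pi_\pm$ if $X(1)Y=\pm1$, where $\pi_+\ne\pi_-$ are positive
constants, and take $w=\delta/\pi$. Then $w$ is independent of $X$, so again
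$\bQ=q\bI_p$, and
\[
\beta_\star(1)=\frac q2\Big(\frac{\pi_+}{\pi_++qp/n}
-\frac{\pi_-}{\pi_-+qp/n}\Big).
\]
By Theorem~\ref{thm:general}, $\hat\beta(1)$ stays away from zero in
probability, although the signal is zero.
\end{remark}

\section{Proofs}

The lemmas of Section~\ref{sec:aux} use the notation introduced now, but none of
the results stated in Section~2. We extend $(\xi_i)$ to an infinite i.i.d.\
sequence and take $\xi$ independent of it. The symbols $\E_\xi$ and $\Cov_\xi$
refer to integration over $\xi$ alone. Put
\[
x=\sqrt wX,\quad y=\sqrt wY,\quad \phi=\frac1{1+x^\top\bQ x/n},\quad
v=v_\xi=\sqrt{\phi/n}\;x,\quad \rho_\xi=\rho(\xi,\cdot).
\]
Then $\omega=w\phi$ and $\bQ^{-1}=\bS+\tau\bI_p$ with $\bS=\E[\phi xx^\top]$.
The vector $v$ is bounded, whatever the dimension; see \eqref{eq:vbound}. For
$h\in L^2$ let $\bM_h=\E[h\phi xx^\top]$. Then
\begin{equation}\label{eq:Mh}
\|\bM_h\|\le C\|h\|_2,\qquad \cK h=v^\top\bQ\bM_h\bQ v .
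\end{equation}

Write $[n]=\{1,\dots,n\}$ and $I-i=I\setminus\{i\}$. For $I\subset\mathbb{N}$
with $|I|\le n$ put
\[
\bR_I=\Big(\frac1n\sum_{i\in I}x_ix_i^\top+\tau\bI_p\Big)^{-1},\qquad
\phi_I(\xi)=\frac1{1+x^\top\bR_Ix/n},\qquad
\Delta_I(\xi)=v^\top(\bR_I-\bQ)v .
\]
A direct calculation gives
\begin{equation}\label{eq:phi}
\phi_I-\phi=-\phi_I\Delta_I .
\end{equation}
We call $I$ \emph{admissible} if $0\le n-|I|\le C$. A \emph{fit} is specified by
$\iota\in\{0,1\}$ and a bounded deterministic vector $u$. It consists of
\begin{align*}
b_I&=\bR_I\Big(\frac\iota n\sum_{i\in I}x_iy_i-u\Big),&
F_I(\xi)&=\iota y-x^\top b_I,\\
b_\star&=\bQ\big(\iota\E[\phi xy]-u\big),&
f(\xi)&=\sqrt\phi\,(\iota y-x^\top b_\star).
\end{align*}
The fit $(\iota,u)=(1,0)$ is the ridge estimator $\hat\beta_I$ and has $f=e$.
The fit $(0,c)$ has $f=a$. For fixed $\xi'$, the fit $(0,v_{\xi'})$ has
$f=\rho_{\xi'}$. Functions without a displayed argument are evaluated at $\xi$.

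Constants $C$ do not depend on $n$, and ``bounded'' means bounded by such a
constant. Each limit is proved for an arbitrary sequence of choices of bounded
vectors, admissible sets and test functions, so it is uniform in these choices.
We abbreviate ``uniformly integrable'' by UI and use three elementary facts.
\begin{enumerate}[label=(U\arabic*)]
\item\label{U1} If $z$ is independent of $\xi$, then
$\E|z^\top x|^q\le C\,\E\|z\|^q$ for $q=2,4$. If $z$ is also bounded, then
$(z^\top x)^4$ is UI.
\item\label{U2} A product of four variables that are bounded in $L^4$ is UI if
one of them has a UI fourth power.
\item\label{U3} If $V^2$ is UI and $\epsilon$ is bounded with $\epsilon\conp0$,
then $\|\epsilon V\|_2\to0$.
\end{enumerate}
Since $\|b_I\|^2\le C(1+\iota n^{-1}\sum_{i\in I}y_i^2)$, both $\|b_I\|$ and
$F_I$ are bounded in $L^4$. If $\iota=0$, then $F_I^4$ is UI.

\subsection{Proof of Theorem \ref{thm:iso}}

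Put $\bP=(\bSig_n+\tau\bI_p)^{-1}$. In view of Theorem~\ref{thm:general}, it
is enough to prove
\begin{equation}\label{eq:center}
\|\beta_\star-\bP\,\E[XY]\|=o(n^{-1/2}),
\end{equation}
which we do for general $\bSig_n$, and, if $\bSig_n=\bI_p$ and
$\Var(Y\mid X)\ge\sigma_0^2$,
\begin{equation}\label{eq:lower}
s_n^2\ge\sigma_0^2/(1+\tau)^2+o(1).
\end{equation}

\textit{Proof of \eqref{eq:center}.}
Let $\omega_0=w/(1+w\ell)$ and $\Omega=\{\pi\ge\ell+\eta\}$. The variable
$\omega_0$ is bounded. On $\Omega$ it equals $\delta/\pi$, so
$\E[\omega_0\mid X,Y]=1$ there. For unit vectors $u$, let $V$ be either
$(u^\top X)^2$ or $(u^\top X)Y$. Then $V^2$ is UI, and \eqref{eq:overlap} gives
\[
|\E[(\omega_0-1)V]|\le C\,\E[V^2\mathbf 1_{\Omega^c}]^{1/2}\,
\PP(\Omega^c)^{1/2}=o(n^{-1/2}).
\]
Thus $\E[\omega_0XX^\top]-\bSig_n$ and $\E[\omega_0XY]-\E[XY]$ have norm
$o(n^{-1/2})$. The first bound and Lemma~\ref{lem:det}(a) yield
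$\|\bQ-\bP\|=o(n^{-1/2})$. As in \eqref{eq:phi},
$|\omega-\omega_0|=\omega_0|v^\top(\bP-\bQ)v|=o(n^{-1/2})$ uniformly in $\xi$.
Substituting these bounds in \eqref{eq:fixed} proves \eqref{eq:center}.

\smallskip
\textit{Proof of \eqref{eq:lower}.}
By \eqref{eq:Mh}, $\cU(ae)=ae+\cK\cU(ae)=\omega D$, where
\[
D=(X^\top\bQ c)(Y-X^\top\beta_\star)+X^\top\bQ\bM_{\cU(ae)}\bQ X/n .
\]
The function $\cK\cU(ae)$ is bounded, so $(\omega D)^2$ is UI. Let
$D_0=D\mathbf 1\{\ell\le1\}$. Its square is UI too, because $\|X\|^2\le Cn$ on
$\{\ell\le1\}\supset\Omega$. By \ref{U3}, both $\omega D-\omega_0D_0$ and
$\E[\omega_0D_0\mid X,Y]-D_0$ tend to zero in $L^2$. Therefore
\[
s_n^2\ge\Var(\omega D)\ge\Var(D_0)+o(1)\ge\E\Var(D_0\mid X)+o(1)
\ge\sigma_0^2\|\bQ c\|^2+o(1),
\]
and \eqref{eq:lower} follows from $\|\bQ-\bP\|\to0$. \qed

\subsection{Proof of Theorem \ref{thm:est}}

We first collect moment bounds. By \eqref{eq:loo} and
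$1-H_{ii}=\phi_{[n]-i}(\xi_i)$, the variables $\hat a_i$ and $\hat e_i$ equal
$(\phi_{[n]-i}^{1/2}F_{[n]-i})(\xi_i)$ for the fits $(0,c)$ and $(1,0)$. Hence
$\hat a_1^4$ is UI and $\|\hat e_1\|_4\le C$. Let $J'=[n]\setminus\{1,2\}$. By
Woodbury's formula, the leading $2\times2$ block of $\bI_n-\bH$ is the inverse
of $\bI_2+(x_i^\top\bR_{J'}x_j/n)_{i,j\le2}$. Thus
\begin{equation}\label{eq:rhohat}
\hat\rho_{12}=\sqrt{\phi_{J'}(\xi_1)\phi_{J'}(\xi_2)/n}\;x_1^\top\bR_{J'}x_2 .
\end{equation}
So $|\hat\rho_{12}|\le|z^\top x_2|$, where
$z=\sqrt{\phi_{J'}(\xi_1)/n}\,\bR_{J'}x_1$ is independent of $\xi_2$ and
$\|z\|^2\le1/\tau$. In particular $\hat\rho_{12}^4$ is UI. Since also
$|\hat\rho_{12}|\le\sqrt n$,
\[
|\hat a_1\hat\rho_{12}|\le|x_1^\top\bR_{J'}c|\,|z^\top x_2|
+\sqrt n\,|x_1^\top(\bR_{[n]-1}-\bR_{J'})c| .
\]
This is bounded in $L^4$ by \ref{U1} and Lemma~\ref{lem:loo}(a). By \ref{U2},
$\hat a_1\hat\rho_{12}^3\hat e_2$ is UI.

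Now let $J=[n]\setminus[4]$ and $\zeta=(\xi_1,\dots,\xi_4)$. Consider the blocks
$V_i=(\hat a_i,\hat e_i)$ and $V_{ij}=\hat\rho_{ij}$, and for $i\neq j$ in $[4]$
their counterparts
\[
Z_i=\sqrt{\phi(\xi_i)}\,\big(x_i^\top\bR_Jc,\ y_i-x_i^\top\hat\beta_J\big),
\qquad Z_{ij}=\sqrt n\,v_{\xi_i}^\top\bR_Jv_{\xi_j}.
\]
The arrays $V$ and $Z$ are indexed by the subsets $\lambda\subset[4]$ with one
or two elements. Given $\zeta$, let the $V_\lambda^*$ be \emph{independent}
Gaussian blocks with the conditional mean and covariance of $Z_\lambda$. These
parameters depend only on $(\xi_i)_{i\in\lambda}$. The conditional variances are
bounded by Lemma~\ref{lem:loo}(a), and $\E[Z_{12}^4\mid\xi_1]\le C$. Hence all
the moment bounds above also hold for $V^*$.

For a kernel $k(\xi,\xi')$, let $\bA(k)$ be the $n\times n$ matrix with
off-diagonal entries $k(\xi_i,\xi_j)/n$ and zero diagonal. Then
$\E\|\bA(k)\|_F^2\le\|k\|_2^2$. We prove three statements:
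\begin{gather}
\E h(\zeta,V)-\E h(\zeta,V^*)\to0,\label{eq:local}\\
\frac1{n^2}\sum_{i\ne j}k(\xi_i,\xi_j)P(V_i,V_j,V_{ij})
=\E\big[k(\xi_1,\xi_2)P(V_1^*,V_2^*,V_{12}^*)\big]+\oP(1),\label{eq:lln}\\
\|\hat\bK-\bA(\rho^2)\|\conp0.\label{eq:Khat}
\end{gather}
In \eqref{eq:local}, $h$ is bounded and uniformly Lipschitz in its second
argument. In \eqref{eq:lln}, $k$ is bounded and $P$ is a fixed polynomial whose
values at $V$ and at $V^*$ are UI.

\smallskip
\textit{Proof of \eqref{eq:local}.}
By \eqref{eq:phi}, \eqref{eq:rhohat} and Lemma~\ref{lem:loo}(a),(b), we have
$V-Z\conp0$. By Lemma~\ref{lem:clt}(b), $Z$ is asymptotically Gaussian given
$\zeta$. It remains to show that conditional covariances between different
blocks tend to zero in probability. If $\lambda\ne\lambda'$, we may assume that
there is an index $j\in\lambda\setminus\lambda'$. Up to a function of $\zeta$, a
coordinate of $Z_\lambda$ equals $-\sqrt{\phi(\xi_j)}\,x_j^\top b_J$ for a fit
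that does not involve $\xi_j$. Its conditional covariance with a coordinate $Z'$
of $Z_{\lambda'}$ is $-\sqrt{\phi(\xi_j)}\,x_j^\top z$, where
$z=\Cov(b_J,Z'\mid\zeta)$. This vector does not depend on $\xi_j$, and
$\|z\|\le Cn^{-1/2}$ by Lemma~\ref{lem:loo}(a) and the Cauchy--Schwarz
inequality. Now apply \ref{U1}.

\smallskip
\textit{Proof of \eqref{eq:lln}.}
By uniform integrability, we may multiply $P$ by a smooth cutoff at an
arbitrarily small cost in $L^1$. By exchangeability, the first two moments of
the sum are then given, up to $O(1/n)$, by the terms with indices $(1,2)$ and
$(3,4)$. By \eqref{eq:local} we may compute them with $V^*$, for which these two
terms are independent. So the mean is as claimed and the variance tends to zero.

\smallskip
\textit{Proof of \eqref{eq:Khat}.}
Let $g$ be the kernel of $\cG$ from Lemma~\ref{lem:det}(b). Applying
Lemma~\ref{lem:second} to the fit $(0,v_{\xi_2})$, conditionally on $\xi_2$,
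gives
\begin{equation}\label{eq:edge}
\big\|\E[V_{12}^*\mid\zeta]-\rho(\xi_1,\xi_2)\big\|_4\to0,\qquad
\big\|\E[(V_{12}^*)^2\mid\zeta]-g(\xi_1,\xi_2)\big\|_2\to0 .
\end{equation}
For $L>0$ put $g_L(\xi_1,\xi_2)=\E[(V_{12}^*)^2\wedge L\mid\zeta]$. Let $\bN$
have off-diagonal entries $\hat\rho_{ij}^2\wedge L-g_L(\xi_i,\xi_j)$ and zero
diagonal. By \eqref{eq:local} and the conditional independence of the blocks of
$V^*$,
\[
\E\|\bN/n\|^4\le\E\tr(\bN/n)^4=\E[N_{12}N_{23}N_{34}N_{41}]+O(1/n)\to0 .
\]
Moreover,
\[
\E\|\hat\bG-\bA(g)-\bN/n\|_F^2
\le2\,\E[\hat\rho_{12}^4\mathbf 1\{\hat\rho_{12}^2>L\}]+2\|g_L-g\|_2^2 .
\]
By \eqref{eq:edge} and uniform integrability, the upper limit of the right side
tends to zero as $L\to\infty$. Hence $\|\hat\bG-\bA(g)\|\conp0$.

Write $k*k'$ for the kernel of the composition of two integral operators. For
bounded kernels, computing second moments entry by entry gives
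$\E\|\bA(k)\bA(k')-\bA(k*k')\|_F^2=O(1/n)$. The Frobenius norm is
submultiplicative and $\|k*k'\|_2\le\|k\|_2\|k'\|_2$. By truncation, the
difference therefore tends to zero in probability for all kernels with UI
squares. As $g*\rho^2=g-\rho^2$ and $\|\bA(\rho^2)\|=O_{\PP}(1)$, we obtain
\[
(\bI_n+\hat\bG)(\bI_n-\bA(\rho^2))=\bI_n+\oP(1)
\]
in operator norm. Thus
$(\bI_n+\hat\bG)^{-1}=(\bI_n-\bA(\rho^2))(\bI_n+\oP(1))$, which is
\eqref{eq:Khat}.

\smallskip
\textit{Consistency of $\hat s_n^2$.}
Put $\psi=ae$. By \eqref{eq:lln}, \eqref{eq:wick} and Lemma~\ref{lem:second},
\begin{align*}
\frac1n\sum_i\hat a_i\hat e_i&=\E[\cU\psi]+\oP(1),\\
\frac1n\sum_i\hat a_i^2\hat e_i^2
&=\langle\cU(a^2),\cU(e^2)\rangle+2\|\cU\psi\|_2^2-2\|\psi\|_2^2+\oP(1).
\end{align*}
Since $n^{-1}\sum_i(\hat a_i^4+\hat e_i^4)=O_{\PP}(1)$, \eqref{eq:Khat} lets us
replace $\hat\bK$ by $\bA(\rho^2\wedge L)$ in the last sum of $\hat s_n^2$. The
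error vanishes in probability as $n\to\infty$ and then $L\to\infty$. By
\eqref{eq:lln} and Lemma~\ref{lem:second}, that sum, with its factor $1/n$,
equals
\[
\langle\cU(a^2),\cK\cU(e^2)\rangle+\langle\cU\psi,\cK\cU\psi\rangle+\oP(1).
\]
Using $\cU^2-\cU\cK\cU=\cU=\id+\cG$ and
$\langle a^2,e^2\rangle=\|\psi\|_2^2$, the three displays combine to
$\hat s_n^2=s_n^2+\oP(1)$.

\smallskip
\textit{Consistency of $\hat\mu_n$.}
A Gaussian variable with mean $\rho$ and second moment $g=\rho^2+g_0$ has third
moment $\rho^3+3\rho g_0$. The variable $a(\xi)(\rho^3+3\rho g_0)e(\xi')$ is UI
by \ref{U2} and Lemma~\ref{lem:det}(b). Hence \eqref{eq:lln}, \eqref{eq:edge}
and Lemma~\ref{lem:second} give
\[
\hat\mu_n=\mu_n-3\,\E\big[a(\xi)\rho(\xi,\xi')g_0(\xi,\xi')e(\xi')\big]+\oP(1).
\]
Integrating over $\xi'$ turns the last expectation into
$\E[a\,\langle\rho_\xi^2,\cU\cK(\rho_\xi e)\rangle]$. This is $O(n^{-1/2})$ by
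Lemma~\ref{lem:det}(b),(c). \qed

\subsection{Proofs of Corollaries \ref{cor:test} and \ref{cor:unif}}

\textit{Proof of Corollary \ref{cor:test}.}
Let $T_n^0$ be the variable in Theorem~\ref{thm:iso}. By Theorem~\ref{thm:est},
$T_n=(1+\oP(1))(T_n^0+d_n+\oP(1))$. All three claims follow. \qed

\smallskip
\textit{Proof of Corollary \ref{cor:unif}.}
Split each coordinate of $X$ into a centered bounded part and a centered part
with small fourth moment. By Rosenthal's inequality, $u^\top X$ splits into a
part bounded in $L^8$ and a part that is small in $L^4$. So \ref{A2} and
\ref{A3} hold. Expanding the variance of a quadratic form shows that
Proposition~\ref{prop:weak} applies with $k_n=O(1)$.

Given $N=m$, $\hat\beta$ is the unweighted ridge estimator for $m$ observations
with penalty $\tau'=n\tau/m$. Since $N/n\conp r$, it suffices to treat
deterministic sequences $m$ with $m/n\to r$. We apply Theorem~\ref{thm:general}
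to this problem. Put $q=\gamma/\tau'$ and $\phi_0=(1+qp/m)^{-1}$. The equation
for $\gamma$ says that $\phi_0q=1-\gamma$, that is, $q=(\phi_0+\tau')^{-1}$.

Let $D=(\|X\|^2-p)/m$ and $\phi_1=(1+q\|X\|^2/m)^{-1}$, so that
$\phi_1-\phi_0=-q\phi_0\phi_1D$. Independence of the coordinates gives
$\|D\|_2=O(m^{-1/2})$ and $\E[D(u^\top X)^2]=O(1/m)$ for unit vectors $u$. By
\ref{U3},
\[
|\E[(\phi_1-\phi_0)(u^\top X)^2]|
\le C/m+C\|D\|_2\,\|(\phi_1-\phi_0)(u^\top X)^2\|_2=o(m^{-1/2}).
\]
Lemma~\ref{lem:det}(a) yields $\|\bQ-q\bI_p\|=o(m^{-1/2})$. Hence
$\beta_\star=(\bI_p-\tau'\bQ)\beta_0=(1-\gamma)\beta_0+o(m^{-1/2})$ and
$\phi-\phi_0\conp0$. By Proposition~\ref{prop:weak}, the bias tends to zero and
$\cK=\chi\langle1,\cdot\rangle1+o(1)$ with $\chi=(1-\gamma)^2p/m$. Thus
\eqref{eq:s} equals
\[
\Var(ae)+\frac{\chi}{1-\chi}\big\{\E[a^2]\E[e^2]+(\E[ae])^2\big\}+o(1).
\]
In these moments we may replace $a$ by $\sqrt{\phi_0}\,q\,c^\top X$ and $e$ by
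$\sqrt{\phi_0}(\varepsilon+\gamma X^\top\beta_0)$. Since
\[
\Var\big((c^\top X)(X^\top\beta_0)\big)=\|\beta_0\|^2+(c^\top\beta_0)^2
+\sum_j\big(\E[X(j)^4]-3\big)c(j)^2\beta_0(j)^2,
\]
the result is $\varsigma_n^2+o(1)$. Finally,
$\varsigma_n^2\ge(1-\gamma)^2\sigma_\varepsilon^2$ stays away from zero. \qed

\subsection{Proof of Theorem \ref{thm:general}}

By Lemma~\ref{lem:clt}, $W_n-\E W_n$ is asymptotically Gaussian. By
Lemma~\ref{lem:cov}, its variance is $\cC(a,e,a,e)+o(1)=s_n^2+o(1)$. Given
Theorem~\ref{thm:est}, it remains to identify the mean.

Let $J=[n-1]$, and let $F_J$ belong to the ridge fit. By \eqref{eq:mean} and
Lemma~\ref{lem:loo}(a),
\[
\E W_n=-\E\big[\sqrt n\Delta_J\,\phi_J\,(x^\top\bQ c)F_J\big]+O(n^{-1/2}).
\]
Here $\sqrt n\Delta_J$ is bounded in $L^2$, and
$\|(\phi_J-\phi)(x^\top\bQ c)F_J\|_2\to0$ by \ref{U2} and \ref{U3}. So we may
replace $\phi_J$ by $\phi$. Define
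\[
\bar\Delta(\xi)=\E[\sqrt n\Delta_J\mid\xi],\qquad
\Gamma(\xi)=\Cov\big(\sqrt n\Delta_J,\sqrt\phi F_J\mid\xi\big).
\]
Conditioning on $\xi$ and using the first part of Lemma~\ref{lem:second}, we get
\[
\E W_n=-\E[ae\bar\Delta]-\E[a\Gamma]+o(1).
\]
Since $\mu_n=-\E[a\langle\rho_\xi^3,e\rangle]$, the theorem follows from
\begin{align}
\|\bar\Delta\|_2&\to0,\label{eq:bias1}\\
\E\big(\Gamma(\xi)-\langle\rho_\xi^3,e\rangle\big)^2&\to0.\label{eq:bias2}
\end{align}

\textit{Proof of \eqref{eq:bias1}.}
For $\iota=0$ and arbitrary $u$, identity \eqref{eq:mean} reads
\[
\E\bR_J-\bQ=\bQ\,\E[\Delta_J\phi_Jxx^\top\bR_J]-\tau\bQ\,\E[\bR_{[n]}-\bR_J].
\]
The matrix $\bR_{[n]}-\bR_J$ has rank at most one and norm at most $1/\tau$.
Hence, for $\|h\|_2\le1$,
\begin{align*}
\langle h,\bar\Delta\rangle&=n^{-1/2}\tr\{\bM_h(\E\bR_J-\bQ)\}\\
&=\E\big[\sqrt n\Delta_J\,(\phi_J/\phi)\,v^\top\bQ\bM_h\bR_Jv\big]+O(n^{-1/2})
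=\langle\cK h,\bar\Delta\rangle+o(1),
\end{align*}
where the last step is Lemma~\ref{lem:loo}(c). Taking the supremum over $h$
gives $\|(\id-\cK)\bar\Delta\|_2\to0$. As $\|\cU\|\le C$, \eqref{eq:bias1}
follows.

\smallskip
\textit{Proof of \eqref{eq:bias2}.}
Fix $\xi$, and let $b_J=-\bR_Jv$ be the fit $(0,v)$. Then
$\Gamma(\xi)=n\Cov(v^\top b_J,v^\top\hat\beta_J\mid\xi)$. Since $v$ is bounded,
Lemma~\ref{lem:cov} shows that, uniformly in $\xi$,
\[
\Gamma(\xi)=\big\langle\rho_\xi^2,(\cU^2+2\cG)(\rho_\xi e)\big\rangle
-\langle1,\cU(\rho_\xi^2)\rangle\langle1,\cU(\rho_\xi e)\rangle+o(1).
\]
We have $\cU=\id+\cU\cK$, $\cU^2+2\cG=\id+(\cU^2+3\cU)\cK$ and
$\|\rho_\xi^2\|_2\le C$. Therefore
\[
|\Gamma(\xi)-\langle\rho_\xi^3,e\rangle|
\le C\|\cK(\rho_\xi e)\|_2+C|\langle\rho_\xi,e\rangle|+o(1),
\]
and Lemma~\ref{lem:det}(c) gives \eqref{eq:bias2}. \qed

\subsection{Proof of Proposition \ref{prop:weak}}

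Write $\bM_h=\langle h,\omega\rangle\bSig_n+\bN_h$. For symmetric $\bA$,
\[
\tr(\bA\bN_h)=\Cov(h\omega,X^\top\bA X)\le C\sqrt{k_n}\,\|h\|_2\|\bA\|_F .
\]
So $\|\bN_h\|_F\le C\sqrt{k_n}\|h\|_2$, while $\|\bSig_n\|_F\le C\sqrt n$.
Substituting in
$\langle h,\cK\tilde h\rangle=\tr(\bM_h\bQ\bM_{\tilde h}\bQ)/n$ proves the claim
on $\cK$. It also gives
\begin{equation}\label{eq:Kform}
\langle h,\cK h\rangle\le C\langle h,\omega\rangle^2+Ck_n\|h\|_2^2/n .
\end{equation}
Let $z_1,\dots,z_p$ be the coordinates of $z=\sqrt\omega\,\bQ^{1/2}X$. Then
$\rho(\xi,\xi')=z(\xi)^\top z(\xi')/\sqrt n$. Since $\cK\succeq0$,
\[
\sqrt n\,|\mu_n|=\Big|\sum_j\langle az_j,\cK(ez_j)\rangle\Big|
\le\sum_{f\in\{a,e\}}\sum_j\langle fz_j,\cK(fz_j)\rangle .
\]
For $f\in\{a,e\}$ we have
$\sum_j\langle fz_j,\omega\rangle^2=\|\E[f\omega z]\|^2\le C$ and
$\sum_j\|fz_j\|_2^2\le Cp$. By \eqref{eq:Kform}, the right side is $O(k_n)$.
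\qed

\section{Auxiliary results}\label{sec:aux}

Assumptions \ref{A1}--\ref{A3} hold throughout. We first prove asymptotic
normality without knowing the variance. We then apply that result with a fresh
observation as the contrast, which identifies the variance. This step takes the
place of any independence between coordinates.

Let $\Lambda$ be a constant that bounds $\|\E[xx^\top]\|$ and $\|\bSig_n\|$, and
put $\vartheta=\sup_n\Lambda/(\Lambda+\tau_n)<1$. For $\bP\succeq0$ define
\[
\bS(\bP)=\E\Big[\frac{xx^\top}{1+x^\top\bP x/n}\Big],\qquad
\Psi(\bP)=(\bS(\bP)+\tau\bI_p)^{-1}.
\]
The map $\Psi$ takes values in
$\mathcal P=\{\bP:(\Lambda+\tau)^{-1}\bI_p\preceq\bP\preceq\tau^{-1}\bI_p\}$.
For $\bP\in\mathcal P$,
\begin{equation}\label{eq:vbound}
\|x\|^2/(n+x^\top\bP x)\le\Lambda+\tau .
\end{equation}

\begin{lemma}\label{lem:det}
\begin{enumerate}[label=(\alph*)]
\item $\Psi$ has a unique fixed point $\bQ$, and
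$\|\bP-\bQ\|\le C\|\bP-\Psi(\bP)\|$ for all $\bP\in\mathcal P$.
\item $0\preceq\cK\preceq\vartheta\id$, $\sup_\xi\|\rho_\xi\|_4\le C$, and
$\rho^4$ is UI. The operator $\cG$ has the nonnegative kernel
$g(\xi,\xi')=\cU(\rho_{\xi'}^2)(\xi)=\rho(\xi,\xi')^2+g_0(\xi,\xi')$, where
$g_0(\xi,\xi')=\langle\rho_\xi^2,\cU(\rho_{\xi'}^2)\rangle$ is bounded.
\item $\E_\xi\big[\langle\rho_\xi,e\rangle^2+\|\cK(\rho_\xi e)\|_2^2\big]
\le C/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\bP,\bP'\in\mathcal P$, let $d=d(\bP,\bP')$ be the least $d\ge0$ with
$\bP\preceq(1+d)\bP'$ and $\bP'\preceq(1+d)\bP$. Then
$\tau\|\bP-\bP'\|\le d\le(\Lambda+\tau)\|\bP-\bP'\|$. Moreover,
\[
\bS(\bP')+\tau\bI_p\preceq(1+d)\bS(\bP)+\tau\bI_p
\preceq(1+\vartheta d)(\bS(\bP)+\tau\bI_p),
\]
and the same holds with $\bP$ and $\bP'$ exchanged. So
$d(\Psi(\bP),\Psi(\bP'))\le\vartheta d$, and the iterates satisfy
$\|\Psi^k(\bP)-\Psi^k(\bP')\|\le C\vartheta^k\|\bP-\bP'\|$. This gives existence
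and uniqueness. Summing over $k$ with $\bP'=\Psi(\bP)$ gives the inequality.

(b) We have $\langle h,\cK h\rangle=\|\bQ^{1/2}\bM_h\bQ^{1/2}\|_F^2/n\ge0$. The
kernel $\rho^2$ is symmetric and nonnegative, and
$\cK1=v^\top\bQ\bS\bQ v\le\vartheta\,v^\top\bQ v\le\vartheta$. Schur's test
gives $\|\cK\|\le\vartheta$. The moment bounds follow from
$|\rho(\xi,\xi')|\le|x'^\top\bQ v_\xi|$, \eqref{eq:vbound} and \ref{U1}. The
claims on $g$ follow from $\cG=\cK+\cK\cU\cK=\sum_{k\ge1}\cK^k$.

(c) For $h\in L^2$ we have
$\langle\rho_\xi e,h\rangle=\sqrt{\phi/n}\,x^\top\bQ z$, where
$z=\E[\sqrt\phi\,eh\,x]$ is deterministic and $\|z\|\le C\|h\|_2$ by H\"older's
inequality. So $\E_\xi\langle\rho_\xi e,h\rangle^2\le C\|h\|_2^2/n$. Take $h=1$
for the first term. For the second, take $h=\rho_{\xi'}^2$ and integrate over
$\xi'$.
\end{proof}

For $i\in I$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
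F_I(\xi_i)=(\phi_{I-i}F_{I-i})(\xi_i),\qquad
b_I-b_{I-i}=\frac1n(\phi_{I-i}F_{I-i})(\xi_i)\,\bR_{I-i}x_i .
\end{equation}
The normal equation $\tau b_I=n^{-1}\sum_{i\in I}x_iF_I(\xi_i)-u$ and the
definition of $b_\star$ then give
\begin{equation}\label{eq:normal}
\bQ^{-1}(b_I-b_\star)=\frac1n\sum_{i\in I}x_i(\phi_{I-i}F_{I-i})(\xi_i)
-\E_\xi[\phi xF_I].
\end{equation}
Take $I=[n]$ and $J=[n-1]$, take expectations, and use \eqref{eq:phi} and
$\bI_p-\bQ\bS=\tau\bQ$. This yields
\begin{equation}\label{eq:mean}
\E b_J-b_\star=-\bQ\,\E[\Delta_J\phi_JxF_J]-\tau\bQ\,\E[b_{[n]}-b_J].
\end{equation}

\begin{lemma}\label{lem:loo}
\begin{enumerate}[label=(\alph*)]
\item If $z$ is a bounded function of $(\xi_j)_{j\ne i}$, then
\[
\E\|b_I-b_{I-i}\|^4+\E\{z^\top(b_I-b_{I-i})\}^2\le C/n^2 .
\]
If $\mathbf b=(b^1_{I_1},\dots,b^k_{I_k})$ consists of a fixed number of fits,
and $\Phi:\mathbb{R}^{kp}\to\mathbb{R}$ has gradient and Hessian bounded in
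norm, then $\Var\Phi(\mathbf b)\le C/n$.
\item For admissible $I$, $\|\E\bR_I-\bQ\|+\|\E b_I-b_\star\|\le Cn^{-1/2}$ and
$\E[\Delta_I^2\mid\xi]\le C/n$.
\item For admissible $I$ and $\|h\|_2\le1$,
$\big\|(\phi_I/\phi)\,v^\top\bQ\bM_h\bR_Iv-\cK h\big\|_2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:loo} and $\bR_{I-i}^2\preceq\bR_{I-i}/\tau$, we have
$\|b_I-b_{I-i}\|^2\le F_{I-i}(\xi_i)^2/(\tau n)$. Also
$|z^\top(b_I-b_{I-i})|\le|z^\top\bR_{I-i}x_i|\,|F_{I-i}(\xi_i)|/n$. The first
claim follows from \ref{U1}. Let $\mathbf b^{(i)}$ be $\mathbf b$ with $i$
removed from all index sets. The Efron--Stein inequality \cite[Theorem~3.1]{BLM}
gives $\Var\Phi(\mathbf b)\le\sum_i\E\{\Phi(\mathbf b)-\Phi(\mathbf b^{(i)})\}^2$.
At most $kn$ terms are nonzero. A Taylor expansion at $\mathbf b^{(i)}$ and the
first claim bound each of them by $C/n^2$.

(b) By (a), removing one observation changes $\E b_I$ and $\E\bR_I$ by $O(1/n)$
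in norm. For the first claim it is thus enough to consider $J=[n-1]$. Let
$\bP=\E\bR_J$, which lies in $\mathcal P$ by operator convexity of the inverse.
Put $\bar\phi=(1+x^\top\bP x/n)^{-1}$ and $\bar v=\sqrt{\bar\phi/n}\,x$. Then
$\phi_J-\bar\phi=-\phi_J\bar v^\top(\bR_J-\bP)\bar v$. By \eqref{eq:vbound} and
(a), applied given $\xi$, this is $O(n^{-1/2})$ in $L^2$. Exchangeability,
\eqref{eq:loo} and H\"older's inequality give, in operator norm,
\[
\bI_p=\tau\E\bR_{[n]}+\E[\phi_Jxx^\top\bR_J]
=(\tau\bI_p+\bS(\bP))\bP+O(n^{-1/2}).
\]
Thus $\|\Psi(\bP)-\bP\|\le Cn^{-1/2}$, and Lemma~\ref{lem:det}(a) gives
$\|\bP-\bQ\|\le Cn^{-1/2}$. Together with (a), we obtain
\begin{equation}\label{eq:bil}
\E\{z^\top(\bR_I-\bQ)u\}^2\le C/n\qquad\text{for bounded deterministic }z,u.
\end{equation}
This gives the bound for $\Delta_I$. The bound for $\E b_I$ now follows from
\eqref{eq:mean} and H\"older's inequality.

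(c) Since $\phi_I/\phi=(1+\Delta_I)^{-1}$, the difference tends to zero in
probability by \eqref{eq:bil} and \eqref{eq:Mh}. It is bounded by
$C(1+\phi_I/\phi)$. For $x\ne0$ and $z=x/\|x\|$, the inequality
$z^\top\bR_Iz\ge1/(z^\top\bR_I^{-1}z)$ gives
\[
\frac{\phi_I}{\phi}\le\max\Big\{1,\frac{z^\top\bQ z}{z^\top\bR_Iz}\Big\}
\le1+\frac1{n\tau}\sum_{i\in I}(z^\top x_i)^2 .
\]
The square of the right side is UI by Jensen's inequality and \ref{U1}.
\end{proof}

\begin{lemma}\label{lem:clt}
Take a fixed number of fits $b^m$, admissible sets $I_m$ and bounded vectors
$z_m$, $m\le k$. Let $Z_m$ be $\sqrt n\,z_m^\top b^m_{I_m}$ plus a constant.
\begin{enumerate}[label=(\alph*)]
\item $Z=(Z_m)_{m\le k}$ has a bounded covariance matrix. Its bounded Lipschitz
distance from the Gaussian vector $Z^*$ with the same mean and covariance tends
to zero.
\item The same holds conditionally on $\zeta$, uniformly in $\zeta$, if the
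constants, the $z_m$ and the vectors defining the fits depend on a variable
$\zeta$ that is independent of the observations in $\bigcup_mI_m$. If
$Z_1,\dots,Z_4$ are bounded in $L^4$ and $Z_1^4$ is UI, then also
$\E[Z_1Z_2Z_3Z_4]-\E[Z_1^*Z_2^*Z_3^*Z_4^*]\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The covariance is bounded by Lemma~\ref{lem:loo}(a). By subsequences and the
Cram\'er--Wold device, it suffices to treat $W=\sum_m(Z_m-\E Z_m)$. Let $\E_i$
denote expectation given $\xi_1,\dots,\xi_i$, and let $A^m_I=x^\top\bR_Iz_m$ be
the function $F_I$ of the fit $(0,z_m)$. By \eqref{eq:loo},
\[
W=\frac1{\sqrt n}\sum_i(\E_i-\E_{i-1})
\sum_{m:\,i\in I_m}\big(\phi_{I_m-i}A^m_{I_m-i}F^m_{I_m-i}\big)(\xi_i).
\]
This is a sum of at most $kn$ orthogonal terms, and $(A^mF^m)^2$ is UI by
\ref{U2}. By \ref{U3} and Lemma~\ref{lem:loo}(b), replacing $\phi_{I_m-i}$ by
$\phi$ changes $W$ by $o(1)$ in $L^2$.

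Next take a smooth compactly supported $\chi_L$ with $|\chi_L(s,t)|\le|st|$ and
$\chi_L(s,t)=st$ on $[-L,L]^2$. Replacing $A^mF^m$ by $\chi_L(A^m,F^m)$ causes
an $L^2$ error that tends to zero as $L\to\infty$, uniformly in $n$. So it is
enough to treat $\sum_iD_i$ for fixed $L$, where
\[
D_i=\frac1{\sqrt n}(\E_i-\E_{i-1})\psi_i(\xi_i),\qquad
\psi_i=\phi\sum_{m:\,i\in I_m}\chi_L(A^m_{I_m-i},F^m_{I_m-i}).
\]
Let $\tilde\psi_i$ be obtained from $\psi_i$ by replacing all $\xi_j$, $j>i$,
with new independent copies. Then
\begin{equation}\label{eq:replica}
n\,\E_{i-1}D_i^2=\E_{i-1}\Cov_\xi(\psi_i,\tilde\psi_i).
\end{equation}
The functions $\psi_i$, $\tilde\psi_i$ and their product are bounded, and so are
their first two derivatives in the arguments $A^m,F^m$. Each of these arguments
is affine in a fit, with gradient $-x$, and $\|\E[xx^\top]\|\le\Lambda$. Hence
$\Cov_\xi(\psi_i,\tilde\psi_i)$ is a function of at most $4k$ fits with bounded
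gradient and Hessian. By Lemma~\ref{lem:loo}(a), \eqref{eq:replica} has variance
$O(1/n)$. Therefore $\sum_i(\E_{i-1}D_i^2-\E D_i^2)\to0$ in $L^2$, while
$|D_i|\le Cn^{-1/2}$.

The martingale central limit theorem \cite[Theorem~35.12]{Bil} states that the
Lindeberg condition and $\sum_i\E_{i-1}D_i^2\conp\sigma^2$ imply
$\sum_iD_i\cond\cN(0,\sigma^2)$; the case $\sigma=0$ is immediate here. It
applies along every subsequence on which $\sum_i\E D_i^2$ converges.

(b) The conditional statement is the uniformity of (a). The variable $Z_m^*$ is
$\E[Z_m\mid\zeta]$ plus a conditionally Gaussian variable of bounded variance.
It therefore inherits from $Z_m$ boundedness in $L^4$ and uniform integrability
of the fourth power. Both products are UI by \ref{U2}, and a smooth cutoff
reduces the last claim to bounded Lipschitz functions.
\end{proof}

For $0\le t\le1$ put $\cU_t=(\id-t\cK)^{-1}$. These operators are bounded and
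Lipschitz in $t$, uniformly in $n$.

\begin{lemma}\label{lem:second}
Let $(b,F,f)$ and $(\tilde b,\tilde F,\tilde f)$ be two fits, let $I,J$ be
admissible, and put $t=|I\cap J|/n$. Then
\[
\big\|\E[\sqrt\phi F_I\mid\xi]-f\big\|_4\le Cn^{-1/2},\qquad
\big\|\E[\phi F_I\tilde F_J\mid\xi]-\cU_t(f\tilde f)\big\|_2\to0 .
\]
\end{lemma}

\begin{proof}
We have $\sqrt\phi F_I=f-\sqrt\phi\,x^\top(b_I-b_\star)$, so the first claim
follows from Lemma~\ref{lem:loo}(b). Put $m=\E[\phi F_I\tilde F_J\mid\xi]$. For
$\|h\|_2\le1$ let $z_J=\bQ\bM_h(\tilde b_J-\tilde b_\star)$. Expanding the
product, and using the first claim for the cross terms, gives
\[
\langle h,m-f\tilde f\rangle=\E\big[z_J^\top\bQ^{-1}(b_I-b_\star)\big]+o(1).
\]
Insert \eqref{eq:normal}, and split $z_J=z_{J-i}+(z_J-z_{J-i})$ in the $i$th
summand.

In the part with $z_{J-i}$, the point $\xi_i$ is independent of the fits and may
be replaced by $\xi$. By H\"older's inequality, \eqref{eq:phi} and
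Lemma~\ref{lem:loo}(a),(b),
\[
\E[(z_{J-i}^\top x)\phi_{I-i}F_{I-i}]=\E[(z_J^\top x)\phi F_I]+O(n^{-1/2}).
\]
Since $|I|/n\to1$, these parts cancel the last term of \eqref{eq:normal} up to
$o(1)$.

The other part vanishes unless $i\in I\cap J$. For such $i$, \eqref{eq:loo}
shows that its expectation is
\[
\E\Big[\frac{\phi_{J-i}}{\phi}\,v^\top\bQ\bM_h\bR_{J-i}v\cdot
\phi_{I-i}F_{I-i}\tilde F_{J-i}\Big]
=\E[(\cK h)\,\phi F_I\tilde F_J]+o(1)=\langle\cK h,m\rangle+o(1).
\]
Here we used Lemma~\ref{lem:loo}(c) for the first factor. We then used the
boundedness of $\cK h$ and Lemma~\ref{lem:loo}(a),(b) for the second.

Altogether $\langle h,(\id-t\cK)m-f\tilde f\rangle=o(1)$ uniformly in $h$. Take
the supremum over $h$ and apply $\cU_t$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $I$ be admissible. Take four fits $(b^j,F^j,f_j)$, of which the first and
third are $(0,u_1)$ and $(0,u_3)$. Then
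$n\Cov(u_1^\top b^2_I,u_3^\top b^4_I)=\cC(f_1,f_2,f_3,f_4)+o(1)$, where
\[
\cC(f_1,f_2,f_3,f_4)=\Cov\big(\cU(f_1f_2),\cU(f_3f_4)\big)
+\langle f_1f_3,\cG(f_2f_4)\rangle+\langle f_1f_4,\cG(f_2f_3)\rangle .
\]
\end{lemma}

\begin{proof}
Use the martingale decomposition from the proof of Lemma~\ref{lem:clt}, with
$\phi_{I-i}$ replaced by $\phi$. As in \eqref{eq:replica},
\[
n\Cov(u_1^\top b_I^2,u_3^\top b_I^4)=\frac1n\sum_{i=1}^{|I|}
\E\Cov_\xi\big(\phi F^1_{J_i}F^2_{J_i},\,\phi F^3_{J_i'}F^4_{J_i'}\big)+o(1),
\]
where $|J_i|=|J_i'|=|I|-1$ and $|J_i\cap J_i'|=i-1$. Fix $i$, put $t=(i-1)/n$,
and write $Z_j$ for $\sqrt\phi F^j$ with the index sets just displayed.

The variance of $\E_\xi[Z_1Z_2]$ tends to zero, by the truncation $\chi_L$ and
Lemma~\ref{lem:loo}(a). The same is true of $\E_\xi[Z_3Z_4]$. By
Lemma~\ref{lem:second},
\[
\E\big[\E_\xi[Z_1Z_2]\,\E_\xi[Z_3Z_4]\big]
=\E[\cU(f_1f_2)]\,\E[\cU(f_3f_4)]+o(1).
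\]
Given $\xi$, $Z_j$ is a constant minus $\sqrt n\,v^\top b^j$, and $v$ is
bounded. By Lemma~\ref{lem:clt}(b), we may compute $\E[Z_1Z_2Z_3Z_4]$ as if $Z$
were Gaussian given $\xi$. A Gaussian vector with means $m_j$ and uncentered
second moments $m_{jk}$ has fourth mixed moment
\begin{equation}\label{eq:wick}
m_{12}m_{34}+m_{13}m_{24}+m_{14}m_{23}-2m_1m_2m_3m_4 .
\end{equation}
With Lemma~\ref{lem:second} we obtain, uniformly in $i$,
\begin{align*}
\E[Z_1Z_2Z_3Z_4]={}&\langle\cU(f_1f_2),\cU(f_3f_4)\rangle
+\langle f_1f_3,(\cU_t^2-\id)(f_2f_4)\rangle\\
&+\langle f_1f_4,(\cU_t^2-\id)(f_2f_3)\rangle+o(1).
\end{align*}
The sum over $i$ is a Riemann sum. Since
$\int_0^1(1-ts)^{-2}\,dt=(1-s)^{-1}$ for $0\le s<1$, the spectral theorem gives
$\int_0^1(\cU_t^2-\id)\,dt=\cG$. This proves the lemma.
\end{proof}

\end{document}
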